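# Optimal first-order rounding error of full and randomly subsampled Fourier transforms in the standard model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a subsampled randomized Fourier transform can be applied with a given number of operations. The setting is the standard model of floating-point arithmetic, to first order in the unit roundoff $u$. The algorithms are arbitrary linear straight-line programs, with no restriction on coefficients, memory, or cancellation. Let $m$ be a large power of 2, and let the transform have $l$ rows, with $\log^2 m\le l\le m$. With probability at least $1-2/l$, the least worst-case relative error attainable with $s\ge m\log^2 m$ operations is of the order of
$$u\left(1+\frac{\log l}{\log\log (s/m)}\right).$$
The case $l=m$ holds deterministically and covers the discrete Fourier transform. Thus the classical error bound $O(u\log m)$ for the fast Fourier transform can be improved, but polynomially many operations gain only a factor of $\log\log m$, and an error of $O(u)$ requires $\exp(m^{\Omega(1)})$ operations. In the same model, when $l\ge m^\gamma$ for a fixed $\gamma>0$, matching the mean-square error of the fast Fourier transform requires $\Omega(m\log m/(\log\log\log m)^2)$ operations.

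*Keywords:* Randomized; Fourier transform; Rounding error; Lower bound; Compensated summation; Electrical flow

## 1. Introduction

Fast randomized methods for low-rank approximation begin by multiplying each column of a matrix by a structured random matrix. Woolfe, Liberty, Rokhlin, and Tygert [20] use the $l\times m$ subsampled randomized Fourier transform (SRFT) $\mathcal R$, and apply it in $O(m\log l)$ operations per column by a pruned fast Fourier transform (FFT). Their method is intended for work at high precision. One would therefore like to know how small the rounding error of this step can be made, and what a given accuracy must cost. These questions arise already for the full Fourier transform. We formalize them as follows.

A *linear algorithm* with $s$ steps for a real $p\times n$ matrix $M$ is a list of quantities $y_1,\dots,y_{n+s}$. The first $n$ are the entries of the input $x$. Each later one is given by a step
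$$y_v=\alpha_v y_{v'}+\beta_v y_{v''},\qquad v',v''<v, \tag{1}$$
where $\alpha_v,\beta_v$ are arbitrary real constants. Specified members $y_{o_1},\dots,y_{o_p}$ of the list must equal the entries of $Mx$ for every $x$. Complex numbers are treated as pairs of real numbers.

In the *standard model* of arithmetic [10], the result of step $v$ is multiplied by $1+u\delta_v$, where nothing is known about $\delta_v$ except that $|\delta_v|\le1$. We round only once per step, so (1) includes additions, subtractions, and ordinary or fused multiplications by constants. The computed output is $Mx+u\,\Delta(x,\delta)+O(u^2)$. We measure its error by
$$K=\max_{x\neq0,\ \delta}\frac{\|\Delta(x,\delta)\|}{\|M\|\,\|x\|},\qquad V=\frac{\mathbf E\|\Delta(x,\delta)\|^2}{\mathbf E\|Mx\|^2}, \tag{2}$$
where, in the second formula, the entries of $x$ and $\delta$ are independent random signs. For the SRFT, $Ku$ is also the worst-case relative backward error, to first order. We write $K_s(M)$ for the infimum of $K$ over all linear algorithms for $M$ with at most $s$ steps.

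The FFT of length $m$ has $K=O(\log m)$, a bound going back to Gentleman and Sande [8], and $V=O(\log m)$ [19]. Our principal result gives the best possible order of $K$.

**Theorem 1.1.** *There are positive absolute constants $c$, $C$, and $m_0$ with the following property. Suppose that $m\ge m_0$ is a power of 2, that $\log^2m\le l\le m$, and that $\mathcal R$ is the $l\times m$ SRFT defined in Section 2.*

*Then, with probability at least $1-2/l$, and always when $l=m$,*
$$c\left(1+\frac{\log l}{\log\log(s/m)}\right)\le K_s(\mathcal R)\le C\left(1+\frac{\log l}{\log\log(s/m)}\right) \tag{3}$$
*simultaneously for all $s\ge m\log^2m$.*

For the full transform, the theorem gives the following values.

| Number of steps | Order of the least possible $K$ |
|---|---|
| $m\log^2m$ | $\log m/\log\log\log m$ |
| $m^a$, for any fixed $a>1$ | $\log m/\log\log m$ |
| $\exp(m^a)$, for any fixed $a>0$ | $1$ |

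The last line cannot be improved: by (3), a bounded $K$ requires $\exp(m^{\Omega(1)})$ steps. The lower bound in (3) extends to branch-free programs whose steps are nonlinear functions of two operands, provided that they are smooth at the zero input (Corollary 6.1).

Our second result applies also to algorithms that are faster than the FFT.

**Theorem 1.2.** *Under the hypotheses of Theorem 1.1, and on the same event, every linear algorithm for $\mathcal R$ with at most $s$ steps, where $s\ge m$, satisfies*
$$s\,(1+V)\ge c\,m\left(\frac{\log l}{\log\log(s/m+\log m)}\right)^2. \tag{4}$$

Suppose that $l\ge m^\gamma$ for a fixed $\gamma>0$. By (4), an algorithm with $V=O(\log m)$ needs $\Omega(m\log m/(\log\log\log m)^2)$ steps. At this level of accuracy, the operation count of [20] is therefore optimal up to the square of a triple logarithm. In exact arithmetic, the Fourier transform can now be computed in $O(m(\log m)^{1-\theta})$ operations for some $\theta>0$ [16]. Every linear algorithm with that cost has $V\ge(\log m)^{1+\theta-o(1)}$.

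Both theorems concern the standard model and the first-order term of the error. IEEE arithmetic has further properties, which allow doubled precision to be simulated at constant overhead [4]. Our lower bounds show that some such property is indispensable for those gains. The algorithm attaining (3) has very large constants, and we do not propose it for practical use.

Earlier lower bounds restrict the algorithm in other ways. Morgenstern [15] assumes bounded coefficients, as do Fandina, Høgsgaard, and Larsen [7], who treat suitably scaled Johnson–Lindenstrauss maps. The closest work is that of Ailon [1,2]. He uses a matrix entropy to show that an in-place program of rotations and scalings can beat the FFT only by passing through ill-conditioned states. In [2] he asks for accuracy trade-offs that allow additional memory, and for trade-offs for dimension reduction. Within the standard model, Miller [14] showed that strong componentwise stability of matrix multiplication requires cubic cost. The survey [5] discusses which expressions can be evaluated accurately at all. We know of no earlier unbounded lower bound on $K$ valid for all Fourier algorithms of polynomial size, nor of an algorithm with $K=o(\log m)$ in this model.

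The main difficulty is that an algorithm can measure its own rounding errors and remove them, as compensated summation does [12]. Its intermediate quantities may then be huge without harming the output. We handle this by extending the localization theorem for electrical flows of Schild, Rao, and Srivastava [18]. We combine the extension with the nonlinear map of Kalton and Peck [13] and the commutator method of Rochberg and Weiss [17]. The algorithm rests on a finite version of the averaging by which Godefroy and Kalton [9] turn Lipschitz liftings into linear ones.

Section 2 fixes notation, and Section 3 records elementary facts. Section 4 proves a lower bound for all incoherent matrices. Section 5 constructs the algorithm. Section 6 deduces the two theorems, and Section 7 lists remaining questions.

## 2. Notation

This section fixes the conventions used below.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants whose values may change. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_1$ for the $l^1$ norm of a vector. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_*$ is the sum of the singular values. Row $r$ of a matrix $A$ is $A_r$, and $|A|$ is the matrix of absolute values of the entries of $A$. Coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of ones. Scalar functions act on vectors entrywise.

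The $l\times m$ SRFT is
$$\mathcal R=l^{-1/2}SFD.$$
Here $F$ has entries $\exp(-2\pi i jk/m)$ for $0\le j,k<m$, and $D$ is diagonal with entries of modulus 1. The matrix $S$ selects $l$ rows, called the *sampled frequencies*, uniformly at random without replacement, as in the experiments of [20]. The entries of $D$ are random in [20], but our results hold for every $D$.

The *real form* of a complex matrix is obtained by replacing each entry $a+ib$ with the block $\begin{pmatrix}a&-b\\ b&a\end{pmatrix}$. The real form $M$ of $\mathcal R$ has $p=2l$ rows and $n=2m$ columns, and satisfies $MM^T=(n/p)I$.

For $0<\mu<1$, we call a real $p\times n$ matrix with $p\le n$ *$\mu$-incoherent* if its columns have norm 1, and all its entries and all inner products of distinct columns have absolute value at most $\mu$.

## 3. Preliminaries

This section collects facts about rounding errors, matrices, and the SRFT.

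### 3.1. First-order rounding errors

Fix a linear algorithm for $M$. Let $a_v$ be the row vector for which $y_v=a_vx$. Let $b_v\in\mathbb R^p$ be the change in the output caused by adding 1 to $y_v$ and performing all later steps exactly. The chain rule gives
$$b_v=\sum_{i:\,o_i=v}e_i+\sum_{g:\,g'=v}\alpha_gb_g+\sum_{g:\,g''=v}\beta_gb_g, \tag{5}$$
and $b_j=Me_j$ for $j\le n$. It also gives
$$\Delta(x,\delta)=\sum_{v>n}\delta_v\,(a_vx)\,b_v. \tag{6}$$
In particular, rounding a quantity whose exact value is zero has no first-order effect. We define the *sensitivity* of the algorithm to be
$$\Gamma=\sum_{v>n}\|a_v\|\,\|b_v\|.$$

The next lemma shows that a lower bound on $\Gamma$ yields lower bounds on both measures of error.

**Lemma 3.1.** *Suppose that a linear algorithm for a nonzero $p\times n$ matrix $M$ has at most $s$ steps. Then,*
$$\Gamma\le2\sqrt{pn}\,\|M\|\,K\qquad\text{and}\qquad \Gamma\le\sqrt{sV}\,\|M\|_F. \tag{7}$$

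**Proof.** By (6), $\|M\|K\ge\sum_{v>n}|a_vx|\,|z^Tb_v|$ for all unit vectors $x$ and $z$. If $x$ is uniform on the unit sphere, then $\mathbf E|a_vx|\ge\|a_v\|/\sqrt{2n}$. Averaging over independent $x$ and $z$ gives the first inequality. By (6) again, $V\|M\|_F^2=\sum_{v>n}\|a_v\|^2\|b_v\|^2$. The second inequality follows from the Cauchy–Schwarz inequality. □

**Observation 3.2.** If $M=M_2M_1$ and $\|M\|=\|M_2\|\|M_1\|$, then composing algorithms for $M_1$ and $M_2$ gives an algorithm whose constant $K$ is at most the sum of their constants.

We will use the following form of Kahan's compensated summation [12].

**Lemma 3.3.** *Suppose that $c_1,\dots,c_n$ are real constants. Then, $\sum_jc_jx_j$ can be computed in at most $5n$ steps with $|\Delta|\le3\sum_j|c_jx_j|$.*

**Proof.** Form $z_j=c_jx_j$, then $t_1=z_1$ and $t_j=t_{j-1}+z_j$. Return
$$t_n-\sum_{j\ge2}\big((t_j-t_{j-1})-z_j\big).$$
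The errors made in forming $t_2,\dots,t_n$ cancel by telescoping. The summands and their partial sums have exact value zero. There remain the roundings of the products, of the differences $t_j-t_{j-1}$, and of the last subtraction. Each of these three groups contributes at most $\sum_j|z_j|$. □

### 3.2. Facts from linear algebra

The first fact is classical; see Chapter 6 of [3].

**Lemma 3.4.** *Suppose that $L$ is real, symmetric, and positive definite, with nonpositive off-diagonal entries. Then, $L$ and all its principal submatrices have entrywise nonnegative inverses.*

The second fact lets us discard the dominant part of a matrix while keeping half of the input space.

**Lemma 3.5.** *Suppose that $E$ is a real matrix with $n$ columns. Then, there is an orthogonal projector $P$ with $\operatorname{tr}P\ge n/2$ and $\|EP\|_F^2\le2\|E\|_*^2/n$.*

**Proof.** Let $P$ remove the leading $\lfloor n/2\rfloor$ right singular vectors. Each remaining singular value is at most $2\|E\|_*/n$, and their sum is at most $\|E\|_*$. □

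### 3.3. Two properties of the SRFT

Randomness enters our theorems only through the following lemma.

**Lemma 3.6.** *Suppose that $m$ is a sufficiently large power of 2 and that $\log^2m\le l\le m$. Let $q$ be the least power of 2 that is at least $\min\{l^3,m\}$.*

*Then, with probability at least $1-2/l$, and always when $l=m$,*

1. *the real form of $\mathcal R$ is $\mu$-incoherent with $\mu=4\sqrt{(\log m)/l}$, and*
2. *the sampled frequencies are distinct modulo $q$.*

**Proof.** The columns of the real form have norm 1, and its entries are at most $l^{-1/2}$ in absolute value. The two real columns arising from one complex column are orthogonal. Every other inner product is bounded by the modulus of
$$\frac1l\sum_\sigma\exp(2\pi i\sigma k/m)$$
for some $0<k<m$, where $\sigma$ runs over the sampled frequencies. These sums have mean zero, and they vanish when $l=m$.

Hoeffding's inequality holds for sampling without replacement [11]. It shows that the real or imaginary part of such a sum exceeds $\mu/\sqrt2$ in absolute value with probability at most $2\exp(-l\mu^2/4)=2m^{-4}$ each. Thus Property 1 fails with probability at most $4m^{-3}\le1/l$.

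Property 2 is automatic if $q=m$. Otherwise $q\ge l^3$, and each pair of sampled frequencies is congruent with probability at most $1/q$. The probability of failure is then at most $1/l$. □

## 4. Mathematical apparatus

This section establishes Theorem 4.4, a lower bound on the sensitivity of every linear algorithm for an incoherent matrix.

### 4.1. Matrices with two nonzero entries in each row

Schild, Rao, and Srivastava [18] proved that the orthogonal projector $\Pi$ onto the range of the weighted incidence matrix of a graph with $N$ vertices satisfies $\|\,|\Pi|\,\|=O(\log^2N)$. We need a version that allows arbitrary coefficients, and in which the bound is independent of $N$ at the price of a small approximation error. The elimination of vertices below, with each vertex chosen by averaging, comes from their proof.

We call a real matrix $B$ with $N$ columns *normalized* if its columns are independent, the row sums of $L=B^TB$ are nonnegative, and each row $r$ acts by
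$$(Bf)_r=\alpha_rf(i_r)-\beta_rf(j_r),\qquad\alpha_r,\beta_r\ge0,$$
where $i_r\ne j_r$ if $\alpha_r\beta_r>0$. Put $c_r=\alpha_r\beta_r$, $\kappa=L\mathbf 1$, and $\nabla_rf=f(i_r)-f(j_r)$. The off-diagonal entries of $L$ are nonpositive, and
$$f^TLg=\sum_rc_r\,\nabla_rf\,\nabla_rg+\sum_i\kappa(i)f(i)g(i). \tag{8}$$

For $t\in J\subseteq\{1,\dots,N\}$, let $\varphi_{J,t}$ be the vector that equals 1 at $t$, vanishes on the rest of $J$, and satisfies $L\varphi_{J,t}=0$ outside $J$. Let $J'$ be the complement of $J$. The restrictions of $\varphi_{J,t}$ and of $\mathbf 1-\sum_t\varphi_{J,t}$ to $J'$ are $-L_{J'J'}^{-1}L_{J't}$ and $L_{J'J'}^{-1}\kappa_{J'}$. Hence Lemma 3.4 gives
$$\varphi_{J,t}\ge0,\qquad\sum_{t\in J}\varphi_{J,t}\le\mathbf 1. \tag{9}$$
Moreover, for $\varphi=\varphi_{J,t}$ and any function $\omega$ with $\omega(0)=0$,
$$\omega(\varphi)^TL\varphi=\omega(1)\,(L\varphi)(t)=\omega(1)\,\|B\varphi\|^2. \tag{10}$$

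The following lemma selects the index to be eliminated.

**Lemma 4.1.** *Suppose that $B$ is normalized, $w$ is a nonnegative vector indexed by its rows, $J$ is nonempty, and $0<\tau<1$.*

*Then, for some $t\in J$, the vectors $\varphi=\varphi_{J,t}$ and $h=\max\{\varphi-\tau,0\}$ satisfy*
$$\frac{(w^T|Bh|)^2}{\|B\varphi\|^2}\le\frac{9\log(1/\tau)}{2|J|}\,\|w\|^2. \tag{11}$$

**Proof.** Fix any $t\in J$, and set
$$g=\sqrt{\max\{\varphi,\tau\}},\qquad f=h/g=g-\tau/g,\qquad\eta=\log(1/\tau)\,\|B\varphi\|^2.$$
Then $0\le f\le g$ and $|\nabla_rf|\le2|\nabla_rg|$.

Let $\omega(z)=\log\max\{z/\tau,1\}$. The inequality $\log(a/b)\ge2(a-b)/(a+b)$ for $a\ge b>0$ gives
$$\nabla_r\varphi\,\nabla_r\omega(\varphi)\ge\nabla_r(g^2)\,\nabla_r\log(g^2)\ge4(\nabla_rg)^2.$$
Also $f^2\le\varphi\,\omega(\varphi)$, since $(1-\tau/z)^2\le\log(z/\tau)$ for $z\ge\tau$. Combining these inequalities with (8) and (10), we obtain
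$$\|Bf\|^2\le\eta,\qquad\sum_rc_r(\nabla_rg)^2\le\eta/4. \tag{12}$$

For $a,b\ge0$ and $0\le\lambda\le1$, we have $|a-\lambda b|\le|a-b|+(1-\lambda)\sqrt{ab}$. Indeed, write $a-\lambda b$ as $(a-b)+(1-\lambda)b$ if $a\ge b$, and as $\lambda(a-b)+(1-\lambda)a$ otherwise.

Let $\bar g_r=\max\{g(i_r),g(j_r)\}$. If the maximum is attained at $i_r$, apply the preceding inequality with $a=\alpha_rf(i_r)$, $b=\beta_rf(j_r)$, and $\lambda=g(j_r)/g(i_r)$. Otherwise exchange the roles of the two indices. Since $\sqrt{ab}\le\sqrt{c_r}\,\bar g_r$, in either case
$$|(Bh)_r|/\bar g_r\le|(Bf)_r|+\sqrt{c_r}\,|\nabla_rg|.$$
It follows from (12) that $\sum_r(Bh)_r^2/\bar g_r^2\le9\eta/4$.

If $(Bh)_r\ne0$, then $\varphi$ exceeds $\tau$ at $i_r$ or at $j_r$, and so $\bar g_r^2\le\varphi(i_r)+\varphi(j_r)$. The Cauchy–Schwarz inequality now gives
$$\frac{(w^T|Bh|)^2}{\|B\varphi\|^2}\le\frac94\log(1/\tau)\sum_rw_r^2\big(\varphi(i_r)+\varphi(j_r)\big).$$
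Averaging over $t\in J$ and using (9) yields (11). □

The next lemma is the localization statement that we need.

**Lemma 4.2.** *Suppose that $B$ is a real matrix with $N$ columns and at most two nonzero entries in each row, and that $\Pi$ is the orthogonal projector onto its range. Suppose further that $w$ is a nonnegative vector indexed by the rows, and that $0<\tau<1$.*

*Then, there is a symmetric positive semidefinite matrix $G$, whose range lies in the range of $B$, such that*
$$\|G\|\le9,\qquad\|\Pi-G\|_F^2\le50\,\tau N,\qquad w^T|G|w\le5\big(1+\log(1/\tau)\big)^2\|w\|^2. \tag{13}$$

**Proof.** We first treat normalized $B$, obtaining 25 in place of 50.

Let $J_N=\{1,\dots,N\}$. For $k=N,\dots,1$, choose $t_k\in J_k$ by Lemma 4.1, and put $J_{k-1}=J_k\setminus\{t_k\}$. Define
$$\varphi_k=\varphi_{J_k,t_k},\qquad\zeta_k=\min\{\varphi_k,\tau\},\qquad\psi_k=\frac{B\varphi_k}{\|B\varphi_k\|},\qquad\chi_k=\frac{B\zeta_k}{\|B\varphi_k\|}.$$

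Suppose that $k>j$. Both $\varphi_k$ and $\zeta_k$ vanish on $J_j$, which contains the support of $L\varphi_j$. Hence
$$\psi_k^T\psi_j=\chi_k^T\psi_j=0\qquad(k>j). \tag{14}$$
In particular, $\psi_1,\dots,\psi_N$ form an orthonormal basis of the range of $B$.

Next, $L\zeta_j\ge0$ outside $J_j$. Indeed, at an index $i\notin J_j$, the vector $\zeta_j$ agrees with one of $\varphi_j$ and $\tau\mathbf 1$, and it is everywhere at most that vector. Since the off-diagonal entries of $L$ are nonpositive, $(L\zeta_j)(i)$ is at least $(L\varphi_j)(i)=0$ or $\tau\kappa(i)\ge0$, respectively. For $k>j$, the vectors $0\le\zeta_k\le\varphi_k$ vanish on $J_j$, and so
$$0\le\chi_k^T\chi_j\le\psi_k^T\chi_j\qquad(k>j). \tag{15}$$
Comparing terms in (8), and then using (10), we also have
$$\|\chi_k\|^2\le\psi_k^T\chi_k=\tau. \tag{16}$$

Let $\Psi$ and $X$ have the columns $\psi_k$ and $\chi_k$, respectively, for $k>\tau N$. By (14)–(16),
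$$0\le X^TX\le\Psi^TX+X^T\Psi$$
entrywise. The spectral norm is monotone on entrywise nonnegative matrices, so $\|X\|^2\le2\|X\|$. Thus $\|X\|\le2$, while $\|X\|_F^2\le\tau N$ by (16).

Put $H=\Psi-X$ and $G=HH^T$. The range of $G$ lies in that of $B$, and $\|H\|\le3$ gives $\|G\|\le9$. The identity
$$\Pi-G=(\Pi-\Psi\Psi^T)+X\Psi^T+HX^T$$
gives $\|\Pi-G\|_F\le(1+1+3)\sqrt{\tau N}$. Finally, (11) gives
$$w^T|G|w\le\sum_{\tau N<k\le N}(w^T|\psi_k-\chi_k|)^2\le\frac92\log(1/\tau)\,\|w\|^2\sum_{\tau N<k\le N}\frac1k,$$
and the last sum is at most $1+\log(1/\tau)$. This proves the normalized case.

Suppose next that no row of $B$ has two nonzero entries of the same sign. The case $B=0$ is trivial. Otherwise, delete columns until they are independent, without changing the range. By Lemma 3.4, $\pi=(B^TB)^{-1}\mathbf 1$ has positive entries. The Gram matrix of $B\operatorname{diag}(\pi)$ has row sums $\pi$, so this matrix is normalized. It has the same range as $B$, and the previous case applies.

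In general, write $B=B_1+B_2$, where $B_2$ contains one of the two entries from each row whose two nonzero entries have the same sign. The case just proved applies to
$$\tilde B=\begin{pmatrix}B_1&-B_2\\-B_2&B_1\end{pmatrix},$$
which has $2N$ columns. The isometry $U=2^{-1/2}\binom{I}{-I}$ maps the range of $B$ into that of $\tilde B$, and $U^T$ maps the range of $\tilde B$ into that of $B$. Therefore $\Pi=U^T\tilde\Pi U$, where $\tilde\Pi$ is the projector for $\tilde B$.

Construct $\tilde G$ for $\tilde B$ and the vector $|U|w$, which has norm $\|w\|$. Then $G=U^T\tilde GU$ has all the required properties. □

### 4.2. A commutator estimate

Fix $T>1$. For a nonzero row vector $x$, define
$$\ell_j(x)=\log\max\{1,\,T|x_j|/\|x\|\},\qquad\Omega(x)_j=x_j\,\ell_j(x),$$
and put $\ell_j(0)=0$ and $\Omega(0)=0$. This is a truncation of the Kalton–Peck map [13]. It satisfies $\Omega(\lambda x)=\lambda\Omega(x)$ for real $\lambda$, and
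$$\|\Omega(x)\|\le\|x\|\log T,\qquad\|\Omega(x)\|_1\le T\|x\|. \tag{17}$$
We apply $\Omega$ to matrices row by row.

The following lemma states that, if a localized matrix $Q$ nearly annihilates $X$, then $Q\Omega(X)$ is much smaller than (17) suggests. The proof uses the method of [17].

**Lemma 4.3.** *Suppose that $Q$ is a real square matrix, $w$ is a nonnegative vector, and $\Lambda\ge6$, with $\|Q\|\le8$ and $w^T|Q|w\le\Lambda\|w\|^2$. Suppose further that $X$ is a real matrix with $\|X_r\|\le w_r$ for all $r$.*

*Then, $E=Q\,\Omega(X)$ satisfies*
$$\sum_rw_r\|E_r\|\le22\,\|w\|^2\log\Lambda+\|w\|\,\|QX\|_F\log T \tag{18}$$
*and*
$$\sum_rw_r\|E_r\|_1\le\Lambda T\|w\|^2. \tag{19}$$

**Proof.** The triangle inequality and (17) give (19).

To prove (18), choose $Z$ with $\|Z_r\|=w_r$ and $\langle E,Z\rangle=\sum_rw_r\|E_r\|$. Consider the entire function
$$\Phi(z)=\sum_{r,r'}Q_{rr'}\sum_jX_{r'j}Z_{rj}\exp\big(z\,\ell_j(X_{r'})-z\,\ell_j(Z_r)\big),$$
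which is bounded on vertical strips. On the imaginary axis, the entries of $X$ and $Z$ are merely multiplied by phases, so $|\Phi(z)|\le8\|w\|^2$ there.

For any nonzero $x$ and $y$,
$$\sum_j|x_jy_j|\exp\big(\ell_j(x)-\ell_j(y)\big)=\sum_j|x_j|\max\Big\{1,\frac{T|x_j|}{\|x\|}\Big\}\min\Big\{|y_j|,\frac{\|y\|}T\Big\}\le2\|x\|\|y\|,$$
since each summand is at most $|x_jy_j|+x_j^2\|y\|/\|x\|$. Hence $|\Phi(z)|\le2\Lambda\|w\|^2$ when $\operatorname{Re}z=\pm1$.

By the three-lines theorem, $|\Phi(z)|\le8\Lambda^{|\operatorname{Re}z|}\|w\|^2$ for $|\operatorname{Re}z|\le1$. Cauchy's estimate on the circle $|z|=1/\log\Lambda$ gives $|\Phi'(0)|\le22\|w\|^2\log\Lambda$. On the other hand,
$$\Phi'(0)=\langle E,Z\rangle-\langle QX,\Omega(Z)\rangle.$$
Bounding the last term by (17) yields (18). □

### 4.3. A lower bound on the sensitivity

We now apply these lemmas to the equations of an algorithm. The quantity $\Xi$ in the proof plays the part of the matrix entropy in [1,2].

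**Theorem 4.4.** *Suppose that $M$ is a $\mu$-incoherent $p\times n$ matrix.*

*Then, every linear algorithm for $M$ with at most $s$ steps satisfies*
$$n+\Gamma\ge c\,n\,\frac{\log(1/\mu)}{\log\log\rho},\qquad\rho=16+\frac sn+\log\frac1\mu. \tag{20}$$

**Proof.** Put $T=\mu^{-1/4}$. Since $\log\log\rho\ge1$, we may assume that $\log T\ge12$. Define
$$\tau=\frac n{100\,(n+s)\log^2T},\qquad\Lambda=1+5\big(1+\log(1/\tau)\big)^2.$$
Then $1<1/\tau\le100\rho^3$, and so
$$\log\Lambda\le C\log\log\rho. \tag{21}$$
If $T<\Lambda$, then (20) follows from (21) and $\Gamma\ge0$. We therefore assume that $\Lambda\le T$.

We construct matrices $B$, $A$, and $Y$ whose rows are indexed alike. There is one row for each input, there are two for each step, and there is one for each output. The columns of $B$ are indexed by the quantities $y_v$.

| Index | Row of $B$ | Row of $A$ | Row of $Y$ |
|---|---|---|---|
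| input $j$ | $e_j^T$ | $e_j^T$ | $(Me_j)^T$ |
| step $v$, first row | $e_v^T$ | $a_v$ | $b_v^T$ |
| step $v$, second row | $\alpha_ve_{v'}^T+\beta_ve_{v''}^T$ | $a_v$ | $-b_v^T$ |
| output $i$ | $e_{o_i}^T$ | $M_i$ | $-e_i^T$ |

By (1), $A$ is the product of $B$ and the matrix with rows $a_v$. By (5), $B^TY=0$. Since $\sum_i\|M_i\|\le\sqrt{pn}\le n$, we have
$$\sum_r\|A_r\|\|Y_r\|\le2(n+\Gamma).$$

These facts are preserved if we multiply row $r$ of $B$ and of $A$ by a positive number and divide row $r$ of $Y$ by that number. We use this freedom to make $\|A_r\|=\|Y_r\|$ when both are nonzero, and to make both as small as we please otherwise. After this rescaling, the numbers $w_r=\max\{\|A_r\|,\|Y_r\|\}$ satisfy
$$\|w\|^2\le3(n+\Gamma). \tag{22}$$

Apply Lemma 4.2 to $B$, $w$, and $\tau$, and put $Q=I-G$. Then $\|Q\|\le8$ and $w^T|Q|w\le\Lambda\|w\|^2$. The columns of $Y$ are orthogonal to the range of $B$, while those of $A$ lie in it. Thus
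$$QY=Y,\qquad QA=(\Pi-G)A.$$
By (13),
$$\|QA\|_*^2\le\|\Pi-G\|_F^2\|A\|_F^2\le50\,\tau(n+s)\|w\|^2.$$
Lemma 3.5 provides an orthogonal projector $P$ with $\operatorname{tr}P\ge n/2$ such that $X=AP$ satisfies
$$\|QX\|_F\le\|w\|/\log T. \tag{23}$$
Also $\|X_r\|\le w_r$ for every $r$. We now estimate
$$\Xi=\langle\Omega(X),YM\rangle$$
from both sides.

For the upper bound, put $E=Q\Omega(X)$. Since $Q$ is symmetric and $QY=Y$, we have $\Xi=\langle EM^T,Y\rangle$. Incoherence gives $\|Mz\|^2\le\|z\|^2+\mu\|z\|_1^2$ for every $z$. Combining this with Lemma 4.3, (23), and $\sqrt\mu\,\Lambda T=\Lambda/T\le1$, we obtain
$$\Xi\le\sum_rw_r\big(\|E_r\|+\sqrt\mu\,\|E_r\|_1\big)\le(22\log\Lambda+2)\,\|w\|^2. \tag{24}$$

For the lower bound, the homogeneity of $\Omega$ lets us undo the rescaling. The two rows belonging to any step then cancel, leaving
$$\Xi=\sum_{j=1}^n\big\langle\Omega(P_j),(M^TM)_j\big\rangle-\sum_{i=1}^p\big\langle\Omega(M_iP),M_i\big\rangle.$$
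Since $\|P_j\|^2=P_{jj}$, coordinate $j$ contributes at least
$$P_{jj}\log\big(T\sqrt{P_{jj}}\big)\ge P_{jj}\log T-1$$
to term $j$ of the first sum, with the convention $0\log0=0$. By (17) and incoherence, the other coordinates together contribute at most $\mu T\le1$ in absolute value. Similarly, the second sum is at most $\mu T\sum_i\|M_i\|\le n$ in absolute value. Therefore
$$\Xi\ge\frac n2\log T-3n\ge\frac n4\log T. \tag{25}$$

Now (20) follows from (21), (22), (24), and (25). □

## 5. Description of the algorithm

This section constructs the algorithm attaining (3). It uses only additions, subtractions, and multiplications by constants, each rounded separately. All errors below are first-order errors, measured in units of $u$.

### 5.1. Small matrices

The following lemma states that any matrix can be applied with an error independent of its dimension, at exponential cost. The algorithm evaluates many integer combinations of the input and averages their failures of additivity, in the spirit of [9].

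**Lemma 5.1.** *Suppose that $d\ge2$ and that $W$ is a real $d\times d$ matrix with $\|W\|=1$.*

*Then, $W$ has a linear algorithm with at most $d^{Cd}$ steps and $K\le7$.*

**Proof.** Let $Z$ be obtained by rounding the entries of $d^2W$ to nearest integers, and put $W'=W-Z/d^2$. Then
$$|Z_{ij}|\le d^2,\qquad\|\,|W'|\,\|\le\frac1{2d},\qquad\|Z\|\le\frac54d^2. \tag{26}$$
Write $z_1,\dots,z_d$ for the rows of $Z$, regarded as points of $\mathbb Z^d$, and let $\mathcal Z=\{z_1,\dots,z_d,e_1,\dots,e_d\}$. Put $N=24d^6$. Let $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are independent and uniform on $\{0,\dots,N-1\}^d$, and let $\mathcal K$ be the support of $\xi$. The distribution of $\xi$ supplies weights only; the algorithm is deterministic. It has four stages.

1. For each $k$ in $\mathcal Z\cup\mathcal K\cup(\mathcal K+\mathcal Z)$, compute $t_k=k\cdot x$ as an ordinary inner product. For $t_{e_j}$, use $x_j$ itself.

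2. For each $z\in\mathcal Z$, compute
$$r_z=\sum_{k\in\mathcal K}\mathbf P\{\xi=k\}\,\big((t_{k+z}-t_k)-t_z\big).$$

3. For each $i$, compute
$$g_i=t_{z_i}+\Big(r_{z_i}-\sum_jZ_{ij}\,r_{e_j}\Big).$$

4. Return $g/d^2+W'x$, computing $W'x$ by ordinary inner products.

In exact arithmetic $r_z=0$ and $g=Zx$, so the output is $Wx$. The number of steps is $O(d^2(2N)^d)$, which is at most $d^{Cd}$.

Let $\|x\|=1$. Denote the error in $t_k$ by $\varepsilon(k)$, and set $\varepsilon(k)=0$ at all other points of $\mathbb Z^d$. The coordinates of the points used in Stage 1 are at most $3N$ in absolute value. The usual bound $d\,\|k\|$ for the error of an inner product therefore gives
$$\sup_k|\varepsilon(k)|\le3d^{3/2}N. \tag{27}$$

Put $f(z)=\mathbf E\,\varepsilon(\xi+z)$. In Stage 2, the only steps with a nonzero exact result are the subtractions $t_{k+z}-t_k$, whose exact result is $z\cdot x$. The error in $r_z$ is thus
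$$f(z)-f(0)-\varepsilon(z)+\theta_z\,(z\cdot x),\qquad|\theta_z|\le1,$$
where $\theta_z$ is a weighted average of the corresponding $\delta_v$.

In Stage 3, only the last addition has a nonzero exact result. The terms $\varepsilon(z_i)$ cancel, and $\varepsilon(e_j)=0$. Hence the error in $g_i$ is
$$(\theta_{z_i}+\theta_i')\,(z_i\cdot x)-\sum_jZ_{ij}\,\theta_{e_j}x_j+\eta_i, \tag{28}$$
where $|\theta'_i|\le1$ and
$$\eta_i=f(z_i)-f(0)-\sum_jZ_{ij}\big(f(e_j)-f(0)\big).$$
The numbers $\theta_{e_j}$ do not depend on $i$. Consequently the first two terms of (28) form a vector of norm at most $3\|Z\|$.

To bound $\eta_i$, let $\partial_j$ denote the forward difference in direction $j$. For any bounded function $h$ on $\mathbb Z^d$, telescoping gives $|\mathbf E\,\partial_jh(y+\xi')|\le2\sup|h|/N$. Using this once for $\xi'$ and once for $\xi''$, together with (27), we obtain
$$|\partial_j\partial_{j'}f(y)|\le12d^{3/2}/N$$
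for all $j$, $j'$, and $y$.

Join $0$ to $z_i$ by a lattice path of $\|z_i\|_1\le d^3$ unit steps. Each step changes $f$ by $\pm\partial_jf(y)$ for some $y$ with $\|y\|_1\le d^3$. This differs from $\pm\partial_jf(0)$ by at most $d^3\cdot12d^{3/2}/N$. Therefore
$$|\eta_i|\le12d^{15/2}/N=d^{3/2}/2,\qquad\|\eta\|\le d^2/2.$$

By (26), the error that $g/d^2$ inherits from $g$ has norm at most $15/4+1/2$. Rounding the scaling adds at most $5/4$, forming $W'x$ adds at most $1/2$, and the final addition adds at most 1. The total is at most 7. □

**Remark 5.2.** The constants need not be stored exactly. A relative error of at most $u$ in a constant acts as a second rounding of the product, and so at most doubles $K$.

### 5.2. The subsampled transform

Suppose that $m$ is a power of 2, that $q$ divides $m$, and that the sampled frequencies are distinct modulo $q$. As in Section 3.3 of [20], split the index of summation as $k=k_1m/q+k_2$. For each frequency $\sigma$,
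$$\sum_{k=0}^{m-1}e^{-2\pi i\sigma k/m}x_k=\sum_{k_2=0}^{m/q-1}e^{-2\pi i\sigma k_2/m}\sum_{k_1=0}^{q-1}e^{-2\pi i\sigma k_1/q}\,x_{k_1m/q+k_2}.$$
The inner sum depends on $\sigma$ only through its residue modulo $q$. Hence $\mathcal R=R_0UD$, where $U$ consists of $m/q$ unitary Fourier transforms of length $q$. The rows of $R_0$ have disjoint supports, and each has norm $\|\mathcal R\|$.

Choose an integer $b\ge1$, and put $d=2^{b+1}$. The mixed-radix Cooley–Tukey factorization [6] writes $U$ as a product of $\lceil(\log_2q)/b\rceil$ unitary matrices. Up to permutations, each of them is block diagonal with blocks of order at most $2^b$, the twiddle factors being absorbed into the blocks. The real forms of these blocks are orthogonal matrices of order at most $d$. We proceed in three stages.

1. Apply $D$, using Lemma 5.1 for each of its real $2\times2$ blocks.
2. Apply the factors of $U$ in turn, using Lemma 5.1 for every block.
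3. Apply $R_0$, using Lemma 3.3 for each real output.

A block diagonal orthogonal matrix applied in this way has $K\le7$, since the blocks have disjoint inputs and outputs. In Stage 3, the error in each real output is at most $3\|\mathcal R\|$ times the norm of the part of the input that it uses. Each such part is used by two real outputs, so this stage has $K\le3\sqrt2<5$. Observation 3.2 gives
$$K\le12+7\left\lceil\frac{\log_2q}b\right\rceil. \tag{29}$$

### 5.3. Costs

The three stages require the following numbers of steps.

1. Applying $D$ costs $O(m)$.
2. Applying $U$ costs at most $m\,d^{Cd}$ for each of at most $\log_2m$ factors.
3. Applying $R_0$ costs $O(m)$.

For some absolute constant $C_1$, the total is therefore at most
$$d^{C_1d}\,m\log m,\qquad d=2^{b+1}. \tag{30}$$

## 6. Proofs of the principal results

This section combines Sections 4 and 5. We work on the event of Lemma 3.6, and let $M$ be the real form of $\mathcal R$. Thus $n=2m$, $\|M\|^2=n/p$, and $\|M\|_F^2=n$.

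Since $l\ge\log^2m$, we have $l^{-1/2}\le\mu\le4l^{-1/4}$. For large $m$, it follows that $\log(1/\mu)\ge(\log l)/5$ and that $\rho\le s/m+\log m$ in (20). Theorem 4.4 then gives
$$1+\frac\Gamma n\ge\frac{c\log l}{\log\log(s/m+\log m)}. \tag{31}$$

**Proof of Theorem 1.1.** By Lemma 3.1, $\Gamma/n\le2K$. We also have $K\ge1$. Indeed, let output $i$ be the one computed last, at step $v$. Then $b_v=e_i$ and $\|a_v\|=\|M\|$, so rounding this step alone gives $K\ge1$. Hence the left-hand side of (31) is at most $3K$. When $s\ge m\log^2m$, we have $s/m+\log m\le2s/m$, and the lower bound in (3) follows.

For the upper bound, choose the largest $b$ for which $d=2^{b+1}$ satisfies $d^{C_1d}\le\sqrt{s/m}$. For large $m$, such a $b\ge1$ exists, and $b\ge c\log\log(s/m)$. Since $\log m\le\sqrt{s/m}$, the cost (30) is at most $s$. The number $q$ in Lemma 3.6 is at most $2l^3$, so (29) gives the upper bound in (3). □

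**Proof of Theorem 1.2.** By Lemma 3.1, $\Gamma^2\le snV$. Since $n\le2s$,
$$(n+\Gamma)^2\le2n^2+2snV\le4sn(1+V).$$
Combining this with (31) gives (4). □

Because the coefficients in (1) are arbitrary, the worst-case lower bound passes to nonlinear programs, including all branch-free programs built from additions, subtractions, multiplications, and constants.

**Corollary 6.1.** *Suppose that a branch-free program with $s$ steps computes $Mx$ for all $x$ near 0. Suppose that each step applies a function of two earlier quantities and rounds the result, and that this function is continuously differentiable near the arguments it receives when $x=0$. Suppose finally that the first-order error has norm at most $K\|M\|\|x\|$ for all admissible $\delta$ and all $x$ near 0.*

*Then, $K\ge K_s(M)$.*

**Proof.** The first-order error is $\sum_v\delta_v\,y_v(x)\,b_v(x)$, where $b_v(x)$ is the derivative of the output with respect to a perturbation of $y_v$. Taking $x=0$ shows that $y_v(0)b_v(0)=0$ for every step $v$.

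Differentiating all steps at $x=0$ produces a linear algorithm for $M$, with $a_v=\nabla y_v(0)$ and $b_v=b_v(0)$. A step with $y_v(0)\ne0$ has $b_v=0$, and so contributes nothing to (6). Set $\delta_v=0$ at those steps, replace $x$ by $tx$, divide the error by $t$, and let $t\to0$. The limit is the error (6) of the linear algorithm. Its norm is therefore at most $K\|M\|\|x\|$. □

## 7. Conclusions and generalizations

In the standard model, and under the hypotheses of Theorem 1.1, the least first-order error of the SRFT is now known up to a constant factor at every cost from $m\log^2m$ upward. Compensation reduces the error of a sum to a constant at constant overhead. For the Fourier transform, an overhead factor $R\ge\log m$ relative to the FFT reduces the error bound only by a factor of order $\log\log R$, until the error becomes constant.

The methods suggest several extensions and questions.

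1. Theorem 4.4 uses no Fourier structure. With Lemma 3.1, it gives $1+2K\ge c\log(1/\mu)/\log\log\rho$ for every $\mu$-incoherent matrix with orthogonal rows of equal norm. Replacing the Fourier transform by the Walsh–Hadamard transform, as suggested in [20], therefore does not avoid the lower bounds.

2. For the full transform and $s=O(m\log m)$, inequality (31) gives $K=\Omega(\log m/\log\log\log m)$, while the FFT has $K=O(\log m)$. We do not know which order is correct at this cost, or whether the iterated logarithm in (4) can be removed.

3. Lemma 5.1 applies every square matrix with bounded $K$, at exponential cost. The least $K$ attainable at polynomial cost for a typical dense orthogonal matrix remains undetermined.
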